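# Flow Representations for Optimal Linear Probing on Augmentation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning builds a representation from pairs of augmented views, and the representation is judged by the error of a linear probe on tasks revealed later. On a general augmentation graph, the standard guarantee for $k$ spectral contrastive features is error $\widetilde O(\alpha/\rho^2)$. Here $\alpha$ is the probability that a task gives two views different labels, and $\rho$ is the multi-way expansion of the graph. This leaves open whether the square is a property of the problem or of the method.

We determine the optimal rate. Every graph with $(k+1)$-way expansion at least $\rho$ has a $k$-dimensional representation, defined by a network flow, with probe error $O(\alpha\log(2k)/\rho)$ on all classification tasks at once. This is optimal up to a constant, even among representations of larger dimension. In contrast, spectral features can have error $1/2$ at $\alpha=O(\rho^2)$. We also give a loss on positive pairs whose approximate minimizers all attain the optimal rate up to a logarithmic factor. It yields a finite-sample guarantee that needs no eigenvalue gap.

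## 1 Introduction

Many learning systems first train features on unlabeled data and then fit a linear classifier for each downstream task. The first stage typically sees only *positive pairs*, such as two random augmentations of one image. HaoChen, Wei, Gaidon and Ma [7] model the distribution of these pairs as a weighted graph, in which a task that respects the augmentations is a partition with a small boundary. The goal is to choose $k$ features so that every such partition is close to a linear classifier.

The main existing answer is spectral. The contrastive loss of [7] recovers the top $k$ eigenfunctions of the graph, and several other objectives have similar descriptions [3, 9]. These features have probe error $O(\alpha/\lambda_{k+1})$, where $\lambda_{k+1}$ is an eigenvalue of the normalized Laplacian. If the graph does not contain many disjoint sets of conductance below $\rho$, a higher-order Cheeger inequality turns this into $\widetilde O(\alpha/\rho^2)$.

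Eigenfunctions are minimax optimal for real-valued targets under squared loss [9], so one might expect this bound to be optimal as well. However, it says nothing when $\rho^2\ll\alpha\ll\rho$, although in that range the classes are far better separated than the clusters inside them. In this paper we show that the right dependence for classification is $\alpha/\rho$. We select a few well-connected sets and route all probability mass to them with low congestion. Each point is then described by where its mass arrives.

### 1.1 Our Main Contributions

Definitions are in Section 2. Our first result, Theorem 1, is that every graph with $\rho_{k+1}\ge\rho$ has a representation $f$ of dimension $k$ such that
$$\operatorname{err}_f(y)\le 41\log_2(16k)\,\frac{\alpha(y)}{\rho}\qquad\text{for every task }y.$$
The bound does not depend on the size of the graph, the number of classes, or their balance. Theorem 3 gives a matching lower bound. Hence, for $k\ge2$ and $\rho\le1/6$, the best error guarantee for $k$ features over these graphs and all tasks with $\alpha(y)\le\alpha$ is
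$$\Theta\left(\min\left\{1,\ \frac{\alpha\log k}{\rho}\right\}\right).$$
Proposition 2 shows that spectral contrastive learning does not attain this rate.

Our second result concerns learning from samples. We define a loss with a clustering head and a softmax head, whose logits are aligned in the $\ell_\infty$ norm. Theorem 2 shows that every model with excess loss $\varepsilon$ has probe error
$$O\left(\frac{\alpha\log(2k/\alpha)+\varepsilon\log^2(2k/\alpha)}{\rho}\right)$$
on all tasks with $\alpha(y)\le\alpha$. Corollary 1 bounds $\varepsilon$ for empirical risk minimization over any model class.

These results have limits. The construction in Theorem 1 solves sparsest cut problems exactly, and its polynomial-time version loses the approximation factor for sparsest cut. The loss gives $\log(k/\alpha)$ in place of $\log k$. It is also nonconvex, and, as in [7], we analyze its approximate minimizers rather than a training procedure.

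### 1.2 Previous Work

Early guarantees for contrastive learning assume that the views are independent given a latent class [1]. HaoChen et al. [7] remove this assumption and prove the bound $\widetilde O(\alpha/\rho^2)$. Their finite-sample theorem has a further term that scales with the inverse square of an eigenvalue gap. Higher-order Cheeger inequalities were proved in [12, 14]. Combining [7] with the recent sharp inequality of Li [13] gives $O(\alpha\log(2k)/\rho_{k+1}^2)$, which is the best earlier bound we know for this problem. Wei et al. [21] bound the error of self-training under an expansion assumption on the classes of one fixed ground truth. We make no assumption on the classes, and one representation serves all tasks.

The closest structural results are due to Tanaka [19] and to Oveis Gharan and Trevisan [17]. Given a gap between $\rho_k$ and $\rho_{k+1}$, they partition a graph into $k$ expanders, losing factors exponential and polynomial in $k$, respectively. Section 3 shows that a partition into $k$ parts must lose a factor $\Omega(k)$ in our problem.

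Several of our tools come from graph partitioning. The logarithmic potential in Lemma 2 is a form of the charging argument for recursive partitioning [10]. Property (C2) below is the one produced by the cut improvement method of Lang and Rao [11]. Routing into well-connected sets appears in Räcke's decomposition [18], and Guillory and Bilmes [6] relate prediction error to the expansion of the unlabeled region. Our routing problem is the $\ell_\infty$ version of the flow diffusion problem of Fountoulakis, Wang and Yang [4]. The clustering head of our loss combines consistency with entropy, as do the objectives of [8, 20].

## 2 Preliminaries and Notations

Let $X$ be a finite set of $n$ points. An *augmentation graph* is a symmetric probability distribution $w$ on $X\times X$ whose marginal $\mu$ is positive. Expectations are over $(x,x^+)\sim w$. For $A,B,S\subseteq X$ with $S$ nonempty, write
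$$w(A,B)=\Pr[x\in A,\ x^+\in B],\qquad \partial(A)=w(A,X\setminus A),\qquad \phi(S)=\frac{\partial(S)}{\mu(S)}.$$
The *$m$-way expansion* $\rho_m$ is the minimum of $\max_i\phi(S_i)$ over $m$ disjoint nonempty sets. In Sections 3–5 we assume the following.

**Assumption 1.** We have $1\le k<n$ and $0<\rho\le\rho_{k+1}$.

Thus $\rho\le1$, and at most $k$ disjoint sets can have conductance below $\rho$.

The parameter used in [7] is the analogue of $\rho_m$ for partitions, with $m=\lfloor k/2\rfloor$. It is at most $\rho_{k+1}$, so our upper bounds also hold in terms of it. To see this, keep the $m-1$ lightest of $k+1$ disjoint sets and make the rest of $X$ the last part. That part has the same boundary as the union of the other parts, and at least its mass.

A *task* is a map $y:X\to[r]$, for any $r$, and $\alpha(y)=\Pr[y(x)\ne y(x^+)]$. A *linear probe* on $f:X\to\mathbb R^d$ predicts $\arg\max_c(Wf(x))_c$ for a matrix $W$, breaking ties toward the smallest index. We write $\operatorname{err}_f(y)$ for the least error of a linear probe under $\mu$.

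Our representations take values in the probability simplex of $\mathbb R^k$. For such an $f$ and $b\in[r]^k$, define
$$\operatorname{vote}_f(y,b)=\mathbb E\sum_j f_j(x)\mathbf 1[y(x)\ne b_j].$$
The probe that gives class $c$ the score $\sum_{j:b_j=c}f_j(x)$ errs only when the true class has score at most $1/2$. Therefore
$$\operatorname{err}_f(y)\le2\operatorname{vote}_f(y,b).\tag{1}$$

## 3 Representation as Routing

We first explain why clustering the points is not enough. Take a star with center $0$ and leaves $1,\dots,k$. Put $w(0,j)=w(j,0)=\delta/k$ and $w(j,j)=(1-2\delta)/k$, where $0<\delta\le1/(k+1)$. Then $\rho_{k+1}=1$. In any partition into $k$ clusters, some leaf shares its cluster with another point. The indicator of that leaf has $\alpha=2\delta/k$, while any function of the cluster has error at least $\delta=k\alpha/2$. To do better, the center must be divided among the clusters. We use a flow to decide such divisions.

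**The Primal Problem.** Let $H_1,\dots,H_{k'}$ be disjoint sets with union $H$, where $k'\le k$. Each point $x$ starts with mass $\mu(x)$. It may keep at most $T(x)=5\mu(x)\mathbf 1[x\in H]$. A flow is an antisymmetric function $J$ on $X\times X$, and we solve
$$\begin{aligned}\text{minimize }\ &\lambda\\ \text{s.t. }\ &|J(x,x')|\le\lambda\, w(x,x')&&\text{for all }x,x',\\ &\mu(x)+\textstyle\sum_{x'}J(x',x)\le T(x)&&\text{for all }x.\end{aligned}\tag{2}$$

A path decomposition of a feasible flow gives a random path, possibly of length zero, with three properties:

- Its starting point $x$ has law $\mu$.
- Its endpoint $z$ satisfies $\Pr[z=v]\le T(v)$ for all $v$.
- It uses each unordered edge $\{v,v'\}$ with probability at most $\lambda w(v,v')$.

The *flow representation* is
$$f_j(x)=\Pr[z\in H_j\mid x],$$
padded with zero coordinates if $k'<k$.

**The Dual Problem.** Join a source to every $x$ with capacity $\mu(x)$, and join every $x$ to a sink with capacity $T(x)$. The cut with $S$ on the source side has capacity $1-\mu(S)+\lambda\partial(S)+5\mu(S\cap H)$. By the max-flow min-cut theorem, a value $\lambda\ge0$ is feasible in (2) exactly when
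$$\mu(S)\le\lambda\,\partial(S)+5\mu(S\cap H)\qquad\text{for all }S\subseteq X.\tag{3}$$

The next lemma splits the error into a congestion term and a term measuring the purity of the sets $H_j$.

**Lemma 1.** *Let $f$ be the representation of a flow that is feasible in (2) with value $\lambda$. For all $y$ and $b$,*
$$\operatorname{vote}_f(y,b)\le\frac{\lambda\alpha(y)}2+5\sum_j\mu\big(H_j\cap\{y\ne b_j\}\big).$$

*Proof.* Let $j(z)$ be the index of the set containing $z$. The left side equals $\Pr[y(x)\ne b_{j(z)}]$. In that event, either the path uses an edge whose endpoints have different labels, or $y(z)\ne b_{j(z)}$. The unordered edges of this kind have total weight $\alpha(y)/2$, so the first case has probability at most $\lambda\alpha(y)/2$. The second case is bounded using $\Pr[z=v]\le5\mu(v)$. ∎

## 4 Linear Probing

### 4.1 Routing Setup

We now choose the sets $H_j$. Let
$$\eta=\frac{\rho}{4\log_2(16k)}.$$
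A nonempty set $C$ is a *core* if

- **(C1)** $\phi(C)<\rho$;
- **(C2)** $\phi(A)\ge\phi(C)$ for every nonempty $A\subseteq C$;
- **(C3)** $w(A,C\setminus A)\ge\eta\min\{\mu(A),\mu(C\setminus A)\}$ for every $A\subseteq C$.

**Lemma 2.** *Every nonempty $S$ with $\phi(S)\le\rho/4$ contains a core.*

*Proof.* Put $\sigma=\mu(S)/(16k)$ and
$$\Psi(A)=\phi(A)+2\eta\log_2\max\{\mu(A),\sigma\}.$$

Suppose $\mu(C)\ge2\sigma$ and $C$ violates (C2) or (C3). We claim that some nonempty proper subset of $C$ has smaller $\Psi$. For (C2) this is immediate. For (C3), write $C=A\sqcup B$ with $\mu(A)\le\mu(B)$ and $w(A,B)<\eta\mu(A)$. Since $\max\{\mu(A),\sigma\}\le\mu(C)/2$,
$$\begin{aligned}\mu(A)\Psi(A)+\mu(B)\Psi(B)&\le\partial(C)+2w(A,B)+2\eta\mu(C)\log_2\mu(C)-2\eta\mu(A)\\&<\mu(C)\Psi(C).\end{aligned}$$
So one of $A,B$ has smaller $\Psi$. Repeating this step from any nonempty set gives a *descent*. It ends at a set that either has mass below $2\sigma$ or satisfies (C2) and (C3).

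Start with $S_0=S$. In round $i=0,\dots,k$, descend from $S_i$ to a set $C_i$. Stop if $\mu(C_i)\ge2\sigma$, and otherwise let $S_{i+1}=S_i\setminus C_i$. We show by induction that $\phi(C_i)<\rho$. At most $k$ sets have been removed before round $i$, each of mass below $2\sigma$ and conductance below $\rho$. Hence
$$\mu(S_i)\ge\tfrac78\mu(S),\qquad\partial(S_i)\le\partial(S)+2k\sigma\rho\le\tfrac38\rho\mu(S).$$
Now $\Psi(C_i)\le\Psi(S_i)$ gives
$$\phi(C_i)\le\phi(S_i)+2\eta\log_2(16k)\le\tfrac37\rho+\tfrac12\rho<\rho.$$
If we never stopped, the disjoint sets $C_0,\dots,C_k$ would contradict Assumption 1. The set at which we stop is a core. ∎

The construction is as follows.

> 1. Set $U=X$.
> 2. While $U$ has a nonempty subset of conductance at most $\rho/4$, find a core inside that subset and remove the core from $U$.
> 3. Let $H_1,\dots,H_{k'}$ be the cores found. Solve (2) and output the flow representation.

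We have $k'\ge1$ because $\phi(X)=0$, and $k'\le k$ by (C1).

### 4.2 Linear Probing Guarantee

**Theorem 1.** *Under Assumption 1, the representation $f:X\to\mathbb R^k$ constructed above satisfies, for every task $y$,*
$$\operatorname{err}_f(y)\le2\min_b\operatorname{vote}_f(y,b)\le41\log_2(16k)\,\frac{\alpha(y)}\rho.$$

The dimension cannot be reduced. A graph with $k$ components and $n>k$ has $\rho_{k+1}>0$, and all $2^k$ binary labelings of its components have $\alpha=0$. Fitting all of them exactly requires linear probes to shatter $k$ points.

We prove the theorem by bounding the two terms of Lemma 1, starting with the congestion.

**Lemma 3.** *Condition (3) holds with $\lambda=4/\rho$.*

*Proof.* Fix $S$ and let $A_j=S\cap H_j$. By (C2),
$$\partial(H_j)-w(A_j,X\setminus H_j)+w(A_j,H_j\setminus S)=\partial(H_j\setminus A_j)\ge\phi(H_j)\big(\mu(H_j)-\mu(A_j)\big).$$
This also holds when $A_j=H_j$. Rearranging and using (C1),
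$$w(A_j,X\setminus H_j)\le w(A_j,H_j\setminus S)+\rho\mu(A_j).$$
Let $U=X\setminus H$. An edge leaving $S\cap U$ either leaves $S$ or ends in some $A_j$. Therefore
$$\partial(S\cap U)\le w(S\cap U,X\setminus S)+\sum_jw(A_j,X\setminus H_j)\le\partial(S)+\rho\mu(S\cap H).$$
The stopping rule gives $\mu(S\cap U)\le(4/\rho)\partial(S\cap U)$. Adding $\mu(S\cap H)$ to both sides proves (3). ∎

**Lemma 4.** *If $b_j$ is a class of largest mass in $H_j$, then $\sum_j\mu(H_j\cap\{y\ne b_j\})\le\alpha(y)/\eta$.*

*Proof.* For $c\ne b_j$, the set $A=H_j\cap\{y=c\}$ has at most half the mass of $H_j$. So (C3) gives $\eta\mu(A)\le w(A,H_j\setminus A)$. Summing over $j$ and $c$ counts each ordered pair with different labels at most once. ∎

Lemmas 1, 3 and 4 give
$$\operatorname{vote}_f(y,b)\le\big(2+20\log_2(16k)\big)\frac{\alpha(y)}\rho.$$
Since $\log_2(16k)\ge4$, Theorem 1 follows from (1). ∎

**Proposition 1 (Polynomial time).** *Suppose that, for any $C$, the minimum over $\emptyset\ne A\subsetneq C$ of $w(A,C\setminus A)/\min\{\mu(A),\mu(C\setminus A)\}$ has a polynomial-time $\beta$-approximation algorithm. Given $w$, $k$ and $\rho$, one can compute in polynomial time a representation satisfying Theorem 1 with the bound multiplied by $\beta$.*

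*Proof.* A subset of least conductance inside a given set can be found by polynomially many minimum cut computations [11]. This implements the test of (C2) and the test in Step 2. For (C3), run the approximation algorithm and descend if its cut violates (C3). Otherwise (C3) holds with $\eta/\beta$ in place of $\eta$, which affects only Lemma 4. There are at most $k(k+1)$ descents, each with at most $n$ steps, and (2) is a linear program. ∎

When the weights are proportional to polynomially bounded integers, one can take $\beta=O(\sqrt{\log n})$ [2].

## 5 Self-Supervised Algorithm

In applications the graph is far too large to write down. We see only samples from $w$, and we fit a parametric model. This section gives a loss for that setting.

Fix an integer $\ell\ge\log_2(4k)$ and set
$$\theta=\rho/8,\qquad\tau=2^{-\ell},\qquad M=\ell^2.$$
A *model of width $K$* is a pair $g:X\to[0,1]^K$ and $h:X\to[-1,1]^K$ such that $G(x):=\sum_jg_j(x)\le1$ for all $x$. Its representation is the softmax
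$$f_j(x)=\frac{e^{Mh_j(x)}}{\sum_ie^{Mh_i(x)}}.$$
The head $g$ describes soft cores and may leave points unassigned. It is discarded after training.

For $a,a':X\to[0,1]$, write $\langle a,a'\rangle=\mathbb E[a(x)a'(x^+)]$ and $D(a)=\langle a,1-a\rangle$. Let $\psi(0)=0$, and define
$$\psi(p)=\theta p\left(1+\min\left\{1,\frac{\log_2(1/p)}\ell\right\}\right),\qquad\Lambda(v)=\frac1M\ln\Big(1+\sum_je^{Mv_j}\Big).$$
The loss is
$$\begin{aligned}\mathcal L(g,h)={}&\sum_j\big[D(g_j)-\psi(\mathbb Eg_j)\big]+\mathbb E\|h(x)-h(x^+)\|_\infty\\&+\frac\theta8\,\mathbb E\Lambda(h(x))+\theta\,\mathbb E\sum_jg_j(x)\big(1-h_j(x)\big).\end{aligned}\tag{4}$$
We call its four parts the *cluster*, *alignment*, *softmax* and *anchor* terms.

Informally, $h_j$ is a dual potential for the flow into core $j$. The $\ell_\infty$ norm appears because all $k$ flows share each edge. The proofs below do not rely on this interpretation.

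The ratio $\psi(p)/p$ is nonincreasing and lies in $[\theta,2\theta]$. Consequently, for $p,p'\ge0$ with $p+p'\le1$,
$$\psi(p+p')-\psi(p')\le2\theta p,\tag{5}$$
$$\psi(p)+\psi(p')-\psi(p+p')\ge\frac\theta\ell(p-\tau)\qquad\text{if }p\le p'.\tag{6}$$
For (6), the left side is always nonnegative. If $p\ge\tau$, the ratio drops by at least $\theta/\ell$ between $p$ and $p+p'\ge2p$.

Let $\mathcal L^*$ be the minimum of (4) over all models of width $k$. The expansion assumption is used only in the next lemma.

**Lemma 5 (Extra width does not help).** *Every model of width $K\ge k$ has loss at least $\mathcal L^*$.*

*Proof.* Suppose $a:X\to[0,1]$ satisfies $D(a)<\psi(\mathbb Ea)$, and let $S=\{a>1/2\}$. We have $2D(a)=\mathbb E\,\kappa(a(x),a(x^+))$, where
$$\kappa(s,t)=s(1-t)+t(1-s)=\tfrac12-2(s-\tfrac12)(t-\tfrac12).$$
On $[0,1]^2$ this function is at least $\min\{s,1-s\}$. It is at least $1/2$ when exactly one argument exceeds $1/2$. Hence
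$$\mu(S)\ge\mathbb Ea-2D(a),\qquad\partial(S)\le2D(a).$$
Since $2D(a)<4\theta\,\mathbb Ea=(\rho/2)\mathbb Ea$, the set $S$ is nonempty and $\phi(S)<\rho$.

The sets $\{g_j>1/2\}$ are disjoint. So at most $k$ coordinates contribute negatively to the cluster term. Delete $K-k$ of the other coordinates from both $g$ and $h$. None of the four terms increases, and the result has width $k$. ∎

From now on, fix a model $(g,h)$ of width $k$ with $\mathcal L(g,h)\le\mathcal L^*+\varepsilon$. By Lemma 5, no modification can lower its loss by more than $\varepsilon$, even one that adds coordinates. We apply this fact to four modifications.

Fix a task $y$ and write $\alpha=\alpha(y)$. Let $b_j$ maximize $\mathbb E[g_j\mathbf 1[y=c]]$ over classes $c$, and put
$$\xi_j=\mathbb E\big[g_j\mathbf 1[y\ne b_j]\big],\qquad\xi=\sum_j\xi_j,\qquad\varepsilon'=\varepsilon+\frac{\theta k\tau}M.$$

**Lemma 6 (Purity).** *We have $\xi\le3k\tau+3\ell(3\alpha+\varepsilon')/\theta$.*

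*Proof.* For each $j$ we can divide the classes into two groups, each with $g_j$-weighted mass at least $\xi_j/3$. If class $b_j$ holds at least a third of $\mathbb Eg_j$, take it alone as one group. Otherwise add classes to a group until it first holds a third.

Replace coordinate $j$ by one coordinate for each group. A new coordinate equals $(g_j,h_j)$ at points whose label is in its group, and $(0,-1)$ elsewhere. The loss changes as follows.

- The sum of the $D$ terms grows by at most $\mathbb E\big[\mathbf 1[y(x)\ne y(x^+)]\sum_jg_j(x)g_j(x^+)\big]\le\alpha$.
- The sum of the $\psi$ terms grows by at least $(\theta/\ell)(\xi/3-k\tau)$, by (6).
- The alignment term changes only on pairs with different labels, so it grows by at most $2\alpha$.
- Each point gains $k$ logits equal to $-1$, so $\Lambda$ grows by at most $ke^{-M}/M$.
- The anchor term is unchanged.

Therefore $(\theta/\ell)(\xi/3-k\tau)\le3\alpha+\varepsilon'$. ∎

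The next lemma is an approximate form of (3).

**Lemma 7 (Cut condition).** *For every $S\subseteq X$,*
$$\tfrac78\theta\mu(S)\le5\partial(S)+3\theta\,\mathbb E[G\mathbf 1_S]+\varepsilon'.$$

*Proof.* Write $\bar S=X\setminus S$, $s_j=g_j\mathbf 1_S$, $s=G\mathbf 1_S$ and $u=\mathbf 1_S-s$. Replace each $g_j$ by $g_j\mathbf 1_{\bar S}$. Add a coordinate with $g_{k+1}=u$ and $h_{k+1}=\mathbf 1_S-\mathbf 1_{\bar S}$.

The old $D$ terms change in total by
$$\sum_j\big[-\mathbb Es_j+\langle s_j,s_j\rangle+2\langle s_j,g_j\mathbf 1_{\bar S}\rangle\big]\le-D(s)+2\langle s,\mathbf 1_{\bar S}\rangle.$$
We have $D(s)=\langle s,u\rangle+\langle s,\mathbf 1_{\bar S}\rangle$ and $D(u)=\langle u,s\rangle+\langle u,\mathbf 1_{\bar S}\rangle$. So, including the new coordinate, the $D$ terms grow by at most $\langle s+u,\mathbf 1_{\bar S}\rangle=\partial(S)$. By (5), the $\psi$ terms grow by at least
$$\theta\,\mathbb Eu-2\theta\,\mathbb Es=\theta\mu(S)-3\theta\,\mathbb Es.$$

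Pairs separated by $S$ have probability $2\partial(S)$, so the alignment term grows by at most $4\partial(S)$. At each point, $\Lambda$ grows by at most
$$M^{-1}\ln\big(1+e^{Mh_{k+1}}\big)\le\mathbf 1_S+e^{-M}/M.$$
The anchor term does not grow. The total change is at least $-\varepsilon$, which gives the claim. ∎

Let $\bar h(x)=\max_jh_j(x)$. We next show that almost every point has a nonnegative logit.

**Lemma 8 (Coverage).** *We have $\mu(\{\bar h<0\})\le3\ell\tau+12\ell\varepsilon'/\theta$.*

*Proof.* Let $V(t)=\mathbb E(t-\bar h)_+$. Fix $t\in[0,1]$ and put $v=(t-\bar h)_+$, which takes values in $[0,2]$. Integrating Lemma 7 over the level sets of $v$ gives
$$\tfrac78\theta V(t)\le\tfrac52\,\mathbb E|v(x)-v(x^+)|+3\theta\,\mathbb E[Gv]+2\varepsilon'.\tag{7}$$

Now replace every $h_j$ by $h'_j=\max\{h_j,t\}$. For all $x,x'$,
$$\|h'(x)-h'(x')\|_\infty+|v(x)-v(x')|\le\|h(x)-h(x')\|_\infty.$$
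Indeed, if $\bar h\ge t$ at both points, then $v$ vanishes at both and truncation is $1$-Lipschitz. In every other case the left side equals $|\bar h(x)-\bar h(x')|$.

Each logit rises by at least $v$, so the anchor term drops by at least $\theta\,\mathbb E[Gv]$. The function $\Lambda$ grows by at most $F(t-\bar h)$, where $F(z)=M^{-1}\ln(1+ke^{Mz})$. This $F$ is increasing and $1$-Lipschitz, and $F(-1/\ell)\le k\tau/M$. Thus $F(z)\le(z+1/\ell)_++k\tau/M$, and we conclude that
$$\mathbb E|v(x)-v(x^+)|+\theta\,\mathbb E[Gv]\le\tfrac18\theta V(t+1/\ell)+\varepsilon'.\tag{8}$$

Combining (7) and (8) gives $\frac78\theta V(t)\le\frac38\theta V(t+1/\ell)+5\varepsilon'$. Hence
$$V(t)\le\tfrac12V(t+1/\ell)+6\varepsilon'/\theta.$$
Apply this at $t=1/\ell,2/\ell,\dots,1$ and use $V(1+1/\ell)\le3$. We get $V(1/\ell)\le3\tau+12\varepsilon'/\theta$. Finally, $\mu(\{\bar h<0\})\le\ell V(1/\ell)$. ∎

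**Theorem 2 (Approximate minimizers).** *Under Assumption 1, let $f$ be the representation of any model of width $k$ with loss at most $\mathcal L^*+\varepsilon$. For every task $y$,*
$$\operatorname{err}_f(y)\le2\min_b\operatorname{vote}_f(y,b)=O\left(\frac{\ell\,\alpha(y)+\ell^2\varepsilon}\rho+(k+\ell)2^{-\ell}\right).$$

*Proof.* Let $\omega(x)=\sum_jf_j(x)\mathbf 1[y(x)\ne b_j]$, so that $\operatorname{vote}_f(y,b)=\mathbb E\omega$. Lower the logits that vote for a wrong class:
$$h'_j(x)=\max\left\{h_j(x)-\frac{\mathbf 1[y(x)\ne b_j]}M,\ -1\right\}.$$

On a pair with equal labels, the same $1$-Lipschitz maps are applied at both points, so the alignment cost does not grow. On any other pair it grows by at most $1/M$. The alignment term therefore grows by at most $\alpha/M$. The anchor term grows by at most $\theta\xi/M$.

Since $h'\le h$, the function $\Lambda$ grows nowhere. At a point with $\bar h\ge0$ we have $Z:=\sum_je^{Mh_j}\ge1$. Using $\ln(1+z)\le z$,
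$$M\big(\Lambda(h')-\Lambda(h)\big)\le\frac{-(1-e^{-1})\omega Z+ke^{-M}}{1+Z}\le-\frac\omega4+k\tau.$$
The total change in the loss is at least $-\varepsilon$. Multiplying the resulting inequality by $32M/\theta$ gives
$$\mathbb E\big[\omega\mathbf 1[\bar h\ge0]\big]\le4k\tau+32\left(\frac\alpha\theta+\xi+\frac{M\varepsilon}\theta\right).$$
Lemma 6 bounds $\xi$, and Lemma 8 bounds the mass of the remaining points. Since $\ell\varepsilon'/\theta\le\ell\varepsilon/\theta+k\tau$, the theorem follows from (1). ∎

To serve all tasks with $\alpha(y)\le\alpha$, for a given $\alpha\in(0,1]$, take $\ell=\lceil2\log_2(2k/\alpha)\rceil$. Then $(k+\ell)2^{-\ell}=O(\alpha)$, and we obtain the bound in Section 1.1.

We now pass to samples. Let $\mathcal M$ be a class of models of width $k$, with approximation error $\varepsilon_{\mathcal M}=\inf_{\mathcal M}\mathcal L-\mathcal L^*$. The analogue of the realizability assumption in [7] is $\varepsilon_{\mathcal M}=0$.

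Given $N$ independent pairs $(x_i,x_i^+)\sim w$, let $\widehat{\mathcal L}$ be (4) with all expectations replaced by sample averages. Let $\mathfrak R_N$ be the maximum, over the $2k$ output coordinates $u$ of a model, of the Rademacher complexity $\mathbb E\sup_{\mathcal M}|N^{-1}\sum_i\zeta_iu(x_i)|$. Here the $\zeta_i$ are independent uniform signs.

**Corollary 1 (Sample complexity).** *Let $\ell=\lceil2\log_2(2k/\alpha)\rceil$, and let $f$ come from a minimizer of $\widehat{\mathcal L}$ over $\mathcal M$. With probability at least $1-\delta$, all tasks with $\alpha(y)\le\alpha$ satisfy*
$$\operatorname{err}_f(y)=O\left(\frac{\ell\alpha}\rho+\frac{\ell^2}\rho\left(\varepsilon_{\mathcal M}+k\mathfrak R_N+\sqrt{\frac{\log(2/\delta)}N}\right)\right).$$

*Proof.* We use Maurer's contraction inequality [15]. It states that if $\chi$ is $B$-Lipschitz in the Euclidean norm and $u$ ranges over a class of vector-valued functions, then
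$$\mathbb E\sup_u\sum_i\zeta_i\chi(u(z_i))\le\sqrt2B\,\mathbb E\sup_u\sum_{i,j}\zeta_{ij}u_j(z_i).$$

Apart from the $\psi$ terms, the loss on one pair is a sum of $k+1$ functions that are $O(1)$-Lipschitz. One depends on the $2k$ numbers $h(x),h(x^+)$. Each of the others depends on the three numbers $g_j(x),g_j(x^+),h_j(x)$. Also, $\psi$ is $2\theta$-Lipschitz. Symmetrization therefore shows that both $\sup_{\mathcal M}(\mathcal L-\widehat{\mathcal L})$ and $\sup_{\mathcal M}(\widehat{\mathcal L}-\mathcal L)$ have expectation $O(k\mathfrak R_N)$.

Because $G\le1$ and $0\le\Lambda\le2$, changing one pair changes $\widehat{\mathcal L}$ by $O(1/N)$. By the bounded differences inequality, with probability $1-\delta$ the excess loss of the minimizer is at most
$$\varepsilon_{\mathcal M}+O\big(k\mathfrak R_N+\sqrt{\log(2/\delta)/N}\big).$$
Now apply Theorem 2. ∎

The probe itself is easy to fit. Given $m$ labeled points drawn from $\mu$, let $\hat b_j$ be the class with the largest total $f_j$-weight. This minimizes the empirical vote error over the $r^k$ choices of $b$. Multiplicative Chernoff bounds and a union bound then give, with probability $1-\delta$,
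$$\operatorname{vote}_f(y,\hat b)=O\left(\min_b\operatorname{vote}_f(y,b)+\frac{k\log r+\log(2/\delta)}m\right).$$

## 6 Lower Bounds

Both graphs in this section arise from two independent augmentations of a random datum, so they belong to the model of [7].

### 6.1 Probing on a ladder

Ladder-like graphs are classical hard instances for spectral partitioning [5]. They are also hard for the spectral contrastive loss of [7],
$$-2\,\mathbb E[f(x)^\top f(x^+)]+\mathbb E_{x,x'\sim\mu\times\mu}\big[(f(x)^\top f(x'))^2\big].$$
As shown in [7], every coordinate of a $d$-dimensional minimizer lies in the span of $d$ top eigenfunctions of the operator $u\mapsto\mathbb E[u(x^+)\mid x]$.

**Proposition 2.** *Let $d\ge k\ge2$ and $L\ge4d$. There are a graph with $\rho_{k+1}\ge\rho:=(k+1)/(8L)$ and a binary task with $\alpha(y)=5d^2/L^2$ such that every $d$-dimensional minimizer $f$ of the spectral contrastive loss has $\operatorname{err}_f(y)=1/2$.*

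*Proof.* Let $X=\mathbb Z_L\times\{0,1\}$ with the uniform distribution, and let $\alpha=5d^2/L^2<1/2$. An augmentation adds a uniform element of $\{0,1\}$ to the first coordinate. Independently, it flips the second coordinate with a probability chosen so that two views disagree there with probability $\alpha$. The task is the second coordinate.

Among $k+1$ disjoint nonempty sets, one has mass at most $1/(k+1)<1/2$. This set meets one of the two cycles without containing it. So it has at least two boundary edges, each of weight $(1-\alpha)/(8L)\ge1/(16L)$. Its conductance is thus at least $(k+1)/(8L)$.

The eigenfunctions that ignore the second coordinate have eigenvalues $\cos^2(\pi j/L)$ for $j\in\mathbb Z_L$. The remaining eigenvalues are at most $1-2\alpha$. For $0\le j<d$,
$$\cos^2(\pi j/L)\ge1-\pi^2d^2/L^2>1-2\alpha.$$
Hence $f$ ignores the second coordinate, and every probe has error $1/2$. ∎

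For $d=k$ this task has $\alpha(y)\le320\rho^2$. Theorem 1 gives error $O(\rho\log k)$ on it, which tends to zero as $L$ grows. Spectral features remain at chance.

### 6.2 Probing on a noisy cube

**Theorem 3.** *Let $k\ge2$, $\rho\in(0,1/6]$, $\alpha\in(0,1]$ and $d\ge1$. There is a graph with $\rho_{k+1}\ge\rho$ such that, for every $f:X\to\mathbb R^d$, some binary task with $\alpha(y)\le\alpha$ has*
$$\operatorname{err}_f(y)\ge\frac18\min\left\{1,\frac{\alpha\ln k}\rho\right\}.$$

*Proof.* Set $\nu=2\rho/\ln k<1/2$ and $t=\min\{1/2,\alpha/\nu\}$. Let $X=\{0,1\}^q\cup\{*\}$, with $q$ large. With probability $1-t$, the positive pair is $(*,*)$. Otherwise $x$ is uniform on the cube, and $x^+$ is obtained by flipping each bit independently with probability $\nu$.

The small-set expansion theorem [16, Chapter 9] says that, for this noise and a subset $S$ of density $s$, the probability that $x^+\in S$ given $x\in S$ is at most $s^{\nu/(1-\nu)}$. Among $k+1$ disjoint nonempty sets, at least $k$ avoid $*$, and one of these has density at most $1/k$. Therefore
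$$\rho_{k+1}\ge1-k^{-\nu}=1-e^{-2\rho}\ge\rho.$$

For $i\in[q]$, let $y_i(x)=x_i$ on the cube and $y_i(*)=0$. Then $\alpha(y_i)=t\nu\le\alpha$. Suppose each $y_i$ has a probe with error below $t/4$. Let $\hat x\in\{0,1\}^q$ list the predictions of these probes at $x$. For $x$ uniform on the cube, the expected Hamming distance between $x$ and $\hat x$ is below $q/4$. By Markov's inequality, the distance is below $q/3$ with probability at least $1/4$.

On the other hand, $\hat x$ records which of $q$ fixed linear forms are positive at $f(x)\in\mathbb R^d$. By Sauer's lemma, it takes at most $(q+1)^d$ values. By Hoeffding's inequality, a uniform $x$ is within distance $q/3$ of a fixed string with probability at most $e^{-q/18}$. Thus
$$\tfrac14\le(q+1)^de^{-q/18},$$
which is false for large $q$. So some $y_i$ has error at least $t/4$, which is the stated bound. ∎

## 7 Conclusion

We have determined the optimal linear probe guarantee on augmentation graphs in terms of multi-way expansion: it is $\Theta(\min\{1,\alpha\log k/\rho\})$. The quadratic dependence in earlier bounds comes from using eigenfunctions, while the factor $\log k$ is unavoidable for any representation. Up to a logarithmic factor, the optimal rate can be reached by minimizing a loss on positive pairs.

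Two questions remain. The first is whether a loss of similar simplicity can achieve $\log k$ in place of $\log(k/\alpha)$. The second is how well gradient methods optimize (4), which we have not tested.
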